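\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{On the Oracle Complexity of Leave-One-Out Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out cross-validation is a standard tool for assessing and selecting models, but its definition involves $n$ training runs on $n$ samples. Many approximations avoid retraining. However, their worst-case guarantees rest on Hessian computations that are expensive in high dimension, and it was not known how much computation the task needs. We determine this cost up to logarithmic factors for ridge-regularized convex learning, counting gradients and Hessian-vector products of individual losses. For smooth losses with condition number $\kappa\le n$, computing the leave-one-out risk to accuracy $\epsilon$ takes $\tilde\Theta(n+\min\{n^2,\kappa^3/(n^2\epsilon^2)\})$ oracle calls. For losses with Lipschitz Hessians and bounded condition number, it takes $\tilde\Theta(n+\min\{n^2,1/(\epsilon\sqrt n)\})$ calls. In particular, the $n^{-2}$ accuracy of the Newton-step approximation can be reached with $\tilde O(n^{3/2})$ calls in every dimension. Existing methods need order $n^2$ calls for this accuracy in high dimension, and we prove that so does every method that computes the leave-one-out models to this accuracy. Our lower bounds hold for arbitrary randomized algorithms.
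\end{abstract}

\section{Introduction}
Cross-validation \cite{stone74} is used throughout machine learning to estimate prediction error, tune hyperparameters and compare models. Its leave-one-out form evaluates every sample on a model trained on all the other samples. In this paper, we study the cost of this procedure for regularized empirical risk minimization. Given convex losses $f_1,\dots,f_n:\R^d\to\R$, training finds the minimizer $w^*$ of $F(w)=\frac1n\sum_{j}f_j(w)+\frac\lambda2\|w\|^2$. The leave-one-out risk is
\begin{equation}\label{eq:cv}
\CV=\frac1n\sum_{i=1}^n f_i(w_{-i}),\qquad \text{where}\quad w_{-i}=\arg\min_{w\in\R^d}F_{-i}(w),\quad F_{-i}=F-\frac1nf_i .
\end{equation}
When the condition number $\kappa$ is at most $n$, training takes $\tilde O(n)$ gradients of individual losses \cite{svrg}. Evaluating Eq.~(\ref{eq:cv}) by retraining therefore takes $\tilde O(n^2)$.

A series of approximations has been developed to avoid retraining. The Newton-step method \cite{beirami,rad} and the infinitesimal jackknife \cite{koh,giordano} replace $w_{-i}$ by a linear correction of $w^*$. For well-conditioned problems with Lipschitz Hessians, both approximate $\CV$ to $O(n^{-2})$ \cite{wilson}. However, the correction needs one Hessian-inverse-vector product for every sample, which leads to two difficulties.

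\textbf{High dimension makes the approximations expensive.}
Forming the Hessian takes $nd$ Hessian-vector products of individual losses, and solving the $n$ linear systems iteratively takes $\tilde O(n^2)$. Hence, for $d\ge n$, the number of oracle calls is no smaller than that of retraining. One can instead subsample the left-out points and use a stochastic Neumann series \cite{lissa,koh}, or apply an optimal trace estimator \cite{hutchpp}. At accuracy $n^{-2}$, both choices again need order $n^2$ calls (Table~\ref{tab}). This raises our first question: \textit{Can the accuracy of approximate cross-validation be reached with a subquadratic number of oracle calls in every dimension?}

\textbf{Weak regularity makes the approximations inaccurate.}
The guarantees above fail when the Hessian can change between $w^*$ and $w_{-i}$. This happens for the Huber and squared hinge losses, and the bounds also deteriorate as $\lambda$ decreases. We are not aware of any lower bound showing that cross-validation is then harder than training. This raises our second question: \textit{When is leave-one-out cross-validation as cheap as one training run, and when are $n$ runs unavoidable?}

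\begin{table}[t]
\centering\small
\caption{Oracle calls for computing $\CV$ to accuracy $\epsilon$, up to logarithmic factors, when the condition number and the Lipschitz constant of the Hessians are bounded. Here $\delta\asymp n\epsilon$, and IJ is the infinitesimal jackknife. The last column takes $\epsilon\asymp n^{-2}$ and $d\ge n$. The first four rows are our accounting of the cited methods in this oracle model.}\label{tab}
\begin{tabular}{l|c|c|c|c}
\toprule
\textbf{Method}&\textbf{Losses}&\textbf{Accuracy}&\textbf{Calls}&\textbf{At $n^{-2}$}\\
\midrule
Retraining \cite{svrg}&smooth&any&$n^2$&$n^2$\\
Newton step, IJ \cite{beirami,giordano,wilson}&Lipschitz Hessian&$\epsilon\gtrsim n^{-2}$&$n\min\{n,d\}$&$n^2$\\
IJ with Neumann series \cite{lissa,koh}&Lipschitz Hessian&$\epsilon\gtrsim n^{-2}$&$n+\delta^{-2}$&$n^2$\\
IJ with Hutch++ \cite{hutchpp}&Lipschitz Hessian&$\epsilon\gtrsim n^{-2}$&$n/\delta$&$n^2$\\
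\midrule
MLCV (ours, tight)&smooth&any&$n+\min\{n^2,\delta^{-2}\}$&$n^2$\\
MLCV-T (ours, tight)&Lipschitz Hessian&any&$n+\min\{n^2,\sqrt n/\delta\}$&$n^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

We answer both questions. Our contributions are as follows.
\begin{itemize}
\item For smooth losses, we give an algorithm, MLCV, and a lower bound that \textbf{match in $n$, $\kappa$ and $\epsilon$ up to logarithmic factors}. At accuracy $n^{-1/2}$, cross-validation is as cheap as training when $\kappa\lesssim n^{2/3}$, and it needs order $n^2$ calls when $\kappa=n$.
\item For losses with Lipschitz Hessians, we give an algorithm, MLCV-T, that \textbf{reaches accuracy $n^{-2}$ with $\tilde O(n^{3/2})$ calls in every dimension} when the condition number is bounded. In this setting it is optimal at every accuracy, already for quadratic losses. Its main component is a new estimator for the trace of the inverse of a finite sum.
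\item We show that \textbf{the leave-one-out models are harder to compute than their risk}. Recovering them to accuracy $n^{-3/2}$ already needs $\Omega(n^2)$ calls.
\end{itemize}
To the best of our knowledge, these are the first matching upper and lower bounds on the oracle complexity of cross-validation.

\section{Related Works}
\subsection{Approximate Cross-Validation}
Stone \cite{stone77} showed that the leading term of the gap between $\CV$ and the training loss is a trace involving the inverse Hessian. Finite-sample guarantees for the Newton step and the infinitesimal jackknife appear in \cite{giordano,wilson}, and \cite{rad} treats high-dimensional generalized linear models with random designs. To lower the cost of the Hessian, \cite{stephenson} assumes approximately low-rank data, and \cite{randalo} uses randomized diagonal estimation for linear predictors. The method of \cite{luo} approximates the leave-one-out iterates of an optimizer that has not converged. The tree scheme of \cite{joulani} has logarithmic overhead, but it cross-validates an incremental learner and not the minimizers in Eq.~(\ref{eq:cv}). None of these works proves an oracle lower bound for $\CV$. Such bounds are known for training itself \cite{woodworth}.

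\subsection{Hessian-Inverse-Vector Products and Trace Estimation}
A Hessian-inverse-vector product can be estimated cheaply by a randomized Neumann series \cite{lissa,ghadimi}. It can also be computed by minimizing an auxiliary quadratic with variance-reduced gradients, as is done in bilevel optimization \cite{dagreou,zhang}. MLCV-T uses both. Hutchinson's trace estimator \cite{hutchinson} needs $O(\delta^{-2})$ matrix-vector products for relative accuracy $\delta$, and Hutch++ \cite{hutchpp} reduces this to $O(\delta^{-1})$ by deflation. Lower bounds for adaptive matrix-vector queries \cite{braverman,jiang} use the fact that an invariant random matrix stays random on the unexplored subspace, and so does ours. Finally, we rely on multilevel Monte Carlo \cite{giles}, which \cite{asi} applied to stochastic gradient descent in order to estimate minimizers with little bias.

\section{Preliminaries}
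\begin{assumption}\label{as:smooth}
Each $f_j$ is convex, has a $1$-Lipschitz gradient, and satisfies $\|\nabla f_j(w^*)\|\le1$. Moreover, $n\ge4$ and $\kappa\triangleq1/\lambda\in[1,n]$.
\end{assumption}
\begin{assumption}\label{as:hess}
Each $f_j$ is twice differentiable, and $\nabla^2f_j$ is $\rho$-Lipschitz in operator norm.
\end{assumption}

\begin{remark}
The constants in Assumption~\ref{as:smooth} are a normalization. If the losses are $L$-smooth with gradients at $w^*$ bounded by $G$, replace $f_j(w)$ by $\frac{L}{G^2}f_j(\frac GLw)$. Then $\kappa=L/\lambda$, and the accuracy of $\CV$ is measured in units of $G^2/L$. Nothing is assumed about $d$ or about a data distribution.
\end{remark}

An \emph{oracle call} $(j,w,v)$ returns $f_j(w)$, $\nabla f_j(w)$ and, if $f_j$ is twice differentiable at $w$, the product $\nabla^2f_j(w)v$. An algorithm knows $n,d,\lambda,\epsilon$ and, where relevant, $\rho$. It may be randomized and adaptive, and no span condition is imposed. It has \emph{accuracy $\epsilon$} if its output satisfies $\E(\widehat\CV-\CV)^2\le\epsilon^2$ on every instance. Its \emph{cost} is the worst-case expected number of calls. We write
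\begin{equation}
\beta\triangleq\frac\kappa n=\frac1{n\lambda},\qquad\delta\triangleq\frac\epsilon\beta .
\end{equation}
Strong convexity gives $\|w_{-i}-w^*\|\le\beta$, so $\CV$ exceeds the training loss by $O(\beta)$, as in stability theory \cite{bousquet}. Thus $\delta$ is the accuracy relative to the scale of this gap, and we take $\delta\le1$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2n/\delta)$.

\section{Multilevel Leave-One-Out Cross-Validation}
\subsection{Estimation of the Leave-One-Out Displacements}
We first train a model $\hat w$ with $\|\nabla F(\hat w)\|\le\lambda\epsilon/20$, and we store $f_j(\hat w)$ and $g_j\triangleq\nabla f_j(\hat w)$. Define
\begin{equation}
\psi_j(x)\triangleq\frac{f_j(\hat w+\beta x)-f_j(\hat w)-\beta\ip{g_j}{x}}{\beta^2},\qquad
\ell_i(x)\triangleq\ip{g_i}{x}+\beta\psi_i(x).
\end{equation}
Each $\psi_j$ is convex and $1$-smooth, with $\psi_j(0)=0$ and $\nabla\psi_j(0)=0$. The rescaled displacement caused by removing sample $i$ solves an auxiliary strongly convex problem:
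\begin{equation}\label{eq:aux}
x_i^*\triangleq\arg\min_x h_i(x),\qquad h_i(x)\triangleq\frac1n\sum_{j\ne i}\psi_j(x)+\frac\lambda2\|x-g_i\|^2 .
\end{equation}
Lemma~\ref{lem:anchor} shows that $\CV$ is within $\epsilon/4$ of $\frac1n\sum_if_i(\hat w)+\beta\Gamma$, where $\Gamma\triangleq\frac1n\sum_i\ell_i(x_i^*)$. To estimate $\Gamma$, draw $i,j_0,j_1,\dots$ independently and uniformly from $\{1,\dots,n\}$, set $x_0=0$, and run
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\eta_t\big(\mathbf 1\{j_t\ne i\}\nabla\psi_{j_t}(x_t)+\lambda(x_t-g_i)\big),\qquad\eta_t\triangleq\frac{2\kappa}{t+24\kappa}\le\frac1{12}.
\end{equation}

A short run is biased, so we combine runs of different lengths. Let $Z_t$ be a scalar statistic of the run with $Z_0=0$, and let $V,\zeta>0$. Let $J$ be the least nonnegative integer with $2^J\ge4V/\zeta^2$. Put $T_{-1}=0$, and for $0\le l\le J$ put $T_l=2^l\lceil\kappa\rceil$ and $N_l=\lceil24(J+1)V2^{-l}/\zeta^2\rceil$. Using a fresh run for each pair $(l,p)$, define
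\begin{equation}\label{eq:ml}
\ML(Z,V,\zeta)\triangleq\sum_{l=0}^J\frac1{N_l}\sum_{p=1}^{N_l}\big(Z^{(l,p)}_{T_l}-Z^{(l,p)}_{T_{l-1}}\big).
\end{equation}

\subsection{Estimation of the Trace Term}
Under Assumption~\ref{as:hess}, let $H_j\triangleq\nabla^2f_j(\hat w)$, $H\triangleq\lambda I+\frac1n\sum_jH_j$ and $M\triangleq\lambda H^{-1}$. The linear approximation of $x_i^*$ is $y_i^*\triangleq Mg_i$, and the corresponding approximation of $\Gamma$ is $\tau\triangleq\frac1n\sum_ig_i^\top Mg_i$. To estimate $\Gamma-\tau$, we run
\begin{equation}\label{eq:lin}
y_{t+1}=y_t-\eta_t\big(H_{j_t}y_t+\lambda(y_t-g_i)\big),\qquad y_0=0,
\end{equation}
with the same indices as Eq.~(\ref{eq:sgd}). The variance of the difference is governed by
\begin{equation}
\gamma^2\triangleq\beta+\rho^2\kappa^2\beta^2 .
\end{equation}

To estimate $\tau$, we apply $M$ in two ways. An \emph{accurate product} solves
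\begin{equation}\label{eq:quad}
Mq=\arg\min_y\ \frac1{2n}\sum_{j=1}^ny^\top H_jy+\frac\lambda2\|y-q\|^2
\end{equation}
to Euclidean error $\delta\|q\|/(100n)$, at a cost of $\tilde O(n)$ calls. A \emph{cheap product} applies
\begin{equation}\label{eq:neumann}
\tilde M\triangleq(I-H_{j_\nu})\cdots(I-H_{j_1}),\qquad\Pr(\nu=k)=\lambda(1+\lambda)^{-k-1}\quad(k\ge0),
\end{equation}
with independent uniform indices, at an expected cost of $\E\nu=\kappa$ calls. We have $\|\tilde M\|\le1$, and summing the geometric series gives $\E\tilde M=M$. Algorithm~\ref{alg:trace} combines the two products.

\begin{algorithm}[h]
\small
\caption{Finite-sum trace estimator}\label{alg:trace}
\begin{algorithmic}[1]
\STATE Set $r=\lceil\sqrt\beta/\delta\rceil$ and $m=\lceil8192/(r\delta^2)\rceil$.
\STATE \textbf{Deflate.} Draw $r$ of the $g_i$ uniformly with replacement. Let $\{q_k\}$ be an orthonormal basis of their span, $P$ the projector onto it, and $\bar g_i=(I-P)g_i$.
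\STATE \textbf{Mix.} Let $W\in\{\pm1\}^{N\times N}$ be the Walsh--Hadamard matrix with $n\le N<2n$. Draw independent uniform signs $\sigma_i$, and set $v_a=n^{-1/2}\sum_{i=1}^nW_{ai}\sigma_i\bar g_i$ for $a=1,\dots,N$.
\STATE \textbf{Accurate products.} Compute $\tau_0=\frac1n\sum_i\sum_k\ip{q_k}{g_i}\ip{g_i+\bar g_i}{Mq_k}+v_1^\top Mv_1$.
\STATE \textbf{Cheap products.} For $p=1,\dots,m$, draw a uniform $a\in\{1,\dots,N\}$ and a fresh $\tilde M$. Set $\Delta_p=v_a^\top\tilde Mv_a-v_1^\top\tilde Mv_1$, using the same $\tilde M$ in both terms.
\STATE Return $\hat\tau=\tau_0+\frac1m\sum_p\Delta_p$.
\end{algorithmic}
\end{algorithm}

\subsection{The MLCV and MLCV-T Algorithms}
Algorithm~\ref{alg:main} states the two methods.

\begin{algorithm}[h]
\small
\caption{Multilevel cross-validation: MLCV (Option I) and MLCV-T (Option II)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $\hat w$ with $\|\nabla F(\hat w)\|\le\lambda\epsilon/20$, and store all $f_j(\hat w)$ and $g_j$.
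\STATE \textbf{Option I:} with $Z_t=\ell_i(x_t)$, set $\hat\Gamma=\ML(Z,768,\delta/2)$.
\STATE \textbf{Option II:} with $Z_t=\ell_i(x_t)-\ip{g_i}{y_t}$, set $\hat\Gamma=\hat\tau+\ML(Z,15000\gamma^2,\delta/4)$.
\STATE Return $\widehat\CV=\frac1n\sum_jf_j(\hat w)+\beta\hat\Gamma$.
\end{algorithmic}
\end{algorithm}

\textbf{Key Features.}
\begin{itemize}
\item Both algorithms estimate $\CV$ itself, so their accuracy has no floor at $n^{-2}$.
\item MLCV uses only values and gradients.
\item Neither algorithm forms a Hessian. Deflation takes $O(ndr)$ arithmetic operations and mixing takes $O(nd\log n)$. The total arithmetic is thus $\tilde O(d)$ times the bounds on the number of calls below.
\end{itemize}

\section{Complexity Analysis}
We now state the results. Appendix~\ref{sec:sketch} outlines the arguments, and Appendices~\ref{sec:p1}--\ref{sec:p3} contain the proofs.

\subsection{Oracle Complexity}
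\begin{theorem}\label{thm:smooth}
Under Assumption~\ref{as:smooth}:

(a) The cheaper of MLCV and retraining has accuracy $\epsilon$ and cost $\tilde O(n+\min\{n^2,\kappa/\delta^2\})$.

(b) If $d\ge n/4$, every algorithm with accuracy $\epsilon$ has cost $\Omega(n+\min\{n^2,\kappa/\delta^2\})$.
\end{theorem}

Since $\kappa/\delta^2=\kappa^3/(n^2\epsilon^2)$, we can read off the cost at $\epsilon=n^{-1/2}$, the usual order of the sampling error of an average of $n$ losses. If $n^{-1/2}>\beta$, we run MLCV with $\delta=1$ and use Lemma~\ref{lem:n} for the lower bound.

\begin{corollary}
Under Assumption~\ref{as:smooth} and $d\ge n/4$, the complexity of accuracy $n^{-1/2}$ is $\tilde\Theta(n+\kappa^3/n)$.
\end{corollary}

\begin{remark}
For the common choice $\lambda=n^{-1/2}$, and down to $\lambda=n^{-2/3}$, cross-validation at this accuracy costs $\tilde O(1)$ training runs. For $\lambda=1/n$, retraining is optimal up to logarithmic factors.
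\end{remark}

\begin{theorem}\label{thm:hess}
Under Assumptions~\ref{as:smooth} and \ref{as:hess}:

(a) The cheapest of MLCV-T, MLCV and retraining has accuracy $\epsilon$ and cost
\begin{equation}
\tilde O\Big(n+\min\Big\{n^2,\ \frac{\sqrt{n\kappa}}\delta+\frac{\kappa\gamma^2}{\delta^2}\Big\}\Big).
\end{equation}

(b) Every algorithm with accuracy $\epsilon$ has cost $\Omega(n+\min\{n^2,nd,\sqrt n/\delta\})$, even if $\rho=0$.
\end{theorem}

\begin{corollary}\label{cor:hess}
Let Assumptions~\ref{as:smooth} and \ref{as:hess} hold with $\kappa,\rho=O(1)$. If $d\ge n$, the complexity of accuracy $\epsilon$ is $\tilde\Theta(n+\min\{n^2,1/(\epsilon\sqrt n)\})$. For every $d$, the complexity of accuracy $n^{-2}$ is $\tilde\Theta(n\min\{d,\sqrt n\})$.
\end{corollary}

\begin{remark}
At accuracy $n^{-2}$, forming the Hessian is therefore optimal when $d\lesssim\sqrt n$ and suboptimal in much higher dimension. Assumption~\ref{as:hess} is needed for the improvement: without it, Theorem~\ref{thm:smooth} gives $\Omega(n^2)$.
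\end{remark}

\begin{theorem}\label{thm:models}
Consider the task of returning $\hat w_1,\dots,\hat w_n$ with $\frac1n\sum_i\E\|\hat w_i-w_{-i}\|^2\le(\beta\delta)^2$. Under Assumption~\ref{as:smooth}, it can be solved at cost $\tilde O(n\min\{n,\kappa/\delta^2\})$. If $d\ge n/4$ and $\delta\le1/200$, it requires cost $\Omega(n\min\{n,1/\delta^2\})$, even for quadratic losses.
\end{theorem}

\begin{remark}
All our hard instances have $w^*=0$. The lower bounds therefore remain valid when the trained model is provided for free.
\end{remark}

\subsection{Key Challenges and Novelties}
\textbf{Deflation does not reduce the noise of cheap products.}
After deflation, a quadratic form $v_a^\top Av_a$ has variance $O(1/r)$ for each fixed contraction $A$. For the random matrix $\tilde M$, however, the variance can stay of order one, as the case $\tilde M\in\{0,I\}$ shows. This large part of the noise depends only on $\tilde M$. It therefore cancels when two probes share the same $\tilde M$, and a single accurate product restores the mean. The result is variance $O(1/(rm))$ at cost $\tilde O(nr+\kappa m)$, which balances at $\sqrt{n\kappa}/\delta$.

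\textbf{One gradient can carry information about all left-out samples.}
A gradient has $d$ coordinates, so placing $n$ hard problems in orthogonal directions does not force them to be solved separately. For Theorem~\ref{thm:smooth}, we use squared distances to balls with disjoint caps removed. These losses are convex and smooth, yet each call sees at most one cap. Quadratic losses cannot hide information in this way. For Theorem~\ref{thm:hess}, we show instead that every insufficiently queried loss makes an orthogonal contribution to the posterior variance of $\CV$.

\section{Future Work}
Theorem~\ref{thm:smooth} is tight in $\kappa$, but Theorems~\ref{thm:hess} and \ref{thm:models} are shown to be tight only for bounded $\kappa$ (and, for Theorem~\ref{thm:hess}, bounded $\rho$). Their optimal dependence on these parameters remains open, as do the cases of nonsmooth losses and $\kappa>n$. Our lower bounds concern general losses given by an oracle. They do not exclude savings from additional structure, such as the rank-one Hessians of generalized linear models.

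\section{Conclusion}
We determined the oracle complexity of leave-one-out cross-validation for smooth convex losses, and for well-conditioned losses with Lipschitz Hessians. In the first case, multilevel sampling of anchored auxiliary problems is optimal until it reaches the cost of retraining. In the second, pairing a few accurate Hessian-inverse-vector products with many cheap ones improves the dependence on the accuracy from $\epsilon^{-2}$ to $\epsilon^{-1}$. This gives the $n^{-2}$ accuracy of approximate cross-validation at the optimal cost $\tilde\Theta(n^{3/2})$ in high dimension.

\appendix
\section{Useful Lemmas}
We repeatedly use co-coercivity: if $\phi$ is convex and $L$-smooth, then $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\ip{\nabla\phi(x)-\nabla\phi(y)}{x-y}$.

\begin{lemma}\label{lem:svrg}
Let $\Phi$ be an average of $n$ convex $2$-smooth functions, and let it be $\lambda$-strongly convex with $\kappa\le n$. From a point within distance $D$ of the minimizer, one can find $w$ with $\|\nabla\Phi(w)\|\le\zeta$ using $O(n\log(2+D/\zeta))$ component gradients in expectation. This $w$ is within $\kappa\zeta$ of the minimizer.
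\end{lemma}
\begin{proof}
By Theorem~1 of \cite{svrg}, an SVRG epoch with $O(n+\kappa)$ gradients halves the expected suboptimality. Each epoch computes the full gradient, and we stop once its norm is at most $\zeta$. By smoothness, $\E\|\nabla\Phi\|^2\le4D^22^{-s}$ after $s$ epochs. Markov's inequality then bounds the expected number of epochs. The last claim follows from strong convexity.
\end{proof}

\begin{lemma}\label{lem:rec}
If $A_t,B\ge0$ and $A_{t+1}\le(1-\eta_t\lambda)A_t+\eta_t^2\lambda B$ for all $t$, then $A_t\le\max\{12A_0,2B\}\eta_t$.
\end{lemma}
\begin{proof}
Let $c=\max\{12A_0,2B\}$ and $s=t+24\kappa$. The case $t=0$ holds since $\eta_0=1/12$. By induction,
\[
A_{t+1}\le\Big(1-\frac2s\Big)\frac{2\kappa c}s+\frac{2\kappa c}{s^2}=\frac{2\kappa c(s-1)}{s^2}\le\frac{2\kappa c}{s+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ml}
Suppose that a random variable $Z_\infty$ satisfies $\E(Z_t-Z_\infty)^2\le V\eta_t$ for all $t\ge0$. Then $\E(\ML(Z,V,\zeta)-\E Z_\infty)^2\le\zeta^2$, and the total length of the runs is $O(\kappa+\kappa(J+1)^2V/\zeta^2)$.
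\end{lemma}
\begin{proof}
We have $\eta_{T_l}\le2^{1-l}$ for $l\ge-1$. The mean of Eq.~(\ref{eq:ml}) is $\E Z_{T_J}$, so the squared bias is at most $V2^{1-J}\le\zeta^2/2$. Also,
\[
\E(Z_{T_l}-Z_{T_{l-1}})^2\le2V(2^{1-l}+2^{2-l})=12V2^{-l},
\]
so the variance is at most $\sum_l12V2^{-l}/N_l\le\zeta^2/2$. The total length is $\sum_lN_lT_l$, and $2^J\le1+8V/\zeta^2$.
\end{proof}

\begin{lemma}\label{lem:anchor}
Under Assumption~\ref{as:smooth}, Step~1 of Algorithm~\ref{alg:main} costs $\tilde O(n)$. For every $i$,
\begin{equation}\label{eq:anchor}
\|x_i^*\|\le\|g_i\|\le2,\qquad\frac1n\sum_{j\ne i}\|\nabla\psi_j(x_i^*)\|^2\le\lambda,\qquad\|\hat w+\beta x_i^*-w_{-i}\|\le\frac\epsilon{20}.
\end{equation}
Moreover, $|\CV-\frac1n\sum_if_i(\hat w)-\beta\Gamma|\le\epsilon/4$, and retraining reaches accuracy $\epsilon$ at cost $\tilde O(n^2)$.
\end{lemma}
\begin{proof}
Since $\lambda w^*=-\frac1n\sum_j\nabla f_j(w^*)$, we have $\|w^*\|\le\kappa$. Lemma~\ref{lem:svrg} gives the cost and $\|\hat w-w^*\|\le\epsilon/20\le1/20$. Hence $\|g_i\|\le2$. Co-coercivity and $\nabla h_i(x_i^*)=0$ give
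\[
0\le\frac1n\sum_{j\ne i}\|\nabla\psi_j(x_i^*)\|^2\le\frac1n\sum_{j\ne i}\ip{\nabla\psi_j(x_i^*)}{x_i^*}=\lambda\ip{g_i-x_i^*}{x_i^*}\le\frac\lambda4\|g_i\|^2 ,
\]
which proves the first two claims in Eq.~(\ref{eq:anchor}). Since $\beta\lambda=1/n$,
\[
F_{-i}(\hat w+\beta x)=\mathrm{const}+\beta\ip{\nabla F(\hat w)}{x}+\beta^2h_i(x).
\]
Thus $\nabla F_{-i}(\hat w+\beta x_i^*)=\nabla F(\hat w)$, and strong convexity gives the third claim.

The function $f_i$ is $5$-Lipschitz on the ball of radius $3$ around $\hat w$. This ball contains every point within $\epsilon/20$ of $w_{-i}$, so such a point has loss within $\epsilon/4$ of $f_i(w_{-i})$. The bound on $\CV$ follows from $f_i(\hat w+\beta x)=f_i(\hat w)+\beta\ell_i(x)$. For retraining, apply Lemma~\ref{lem:svrg} to each $F_{-i}$, starting from $\hat w$, with $\zeta=\lambda\epsilon/20$.
\end{proof}

\begin{lemma}\label{lem:n}
For every $\epsilon>0$, accuracy $\epsilon$ requires cost at least $n/2$, even for constant losses.
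\end{lemma}
\begin{proof}
Let the losses be independent constants, uniform on $\{-B,B\}$. With cost below $n/2$, more than $n/2$ of them are unseen in expectation. The mean squared error is then at least $B^2/(2n)$, which exceeds $\epsilon^2$ for large $B$.
\end{proof}

\section{Proof Sketch}\label{sec:sketch}
\subsection{Proof Sketch of Theorem~\ref{thm:smooth}}
\paragraph{Step 1: Bounding the Optimization Error.} By Eq.~(\ref{eq:anchor}), the gradient noise at $x_i^*$ has variance at most $\lambda$. A run of length $t$ therefore has squared error $O(\kappa/t)$ (Lemma~\ref{lem:sgd}), and Lemma~\ref{lem:ml} gives cost $\tilde O(\kappa/\delta^2)$.
\paragraph{Step 2: Reducing from Coin Testing.} We encode order $n^2$ bits of mean about $1/\kappa$ in the losses. Each call reveals one bit, while $\CV$ determines their mean to relative accuracy $O(\delta)$ when $\delta\ge\sqrt\kappa/n$ (Lemmas~\ref{lem:bit} and \ref{lem:formula}).

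\subsection{Proof Sketch of Theorems~\ref{thm:hess} and \ref{thm:models}}
\paragraph{Step 1: Bounding the Linearization Error.} Coupling Eqs.~(\ref{eq:sgd}) and (\ref{eq:lin}) gains a factor $\gamma^2$ in the squared error (Lemma~\ref{lem:coupled}).
\paragraph{Step 2: Bounding the Trace Error.} Deflation and shared cheap products give variance $O(1/(rm))$ (Lemmas~\ref{lem:deflate} and \ref{lem:trace}).
\paragraph{Step 3: Bounding the Posterior Variance.} For the lower bounds, we build the Hessians from independent random orthogonal matrices. A resolvent expansion shows that each rarely queried matrix leaves uncertainty in both the inverse Hessian and its trace (Lemma~\ref{lem:post}).

\section{Proof of Theorem~\ref{thm:smooth}}\label{sec:p1}
\begin{lemma}\label{lem:sgd}
Under Assumption~\ref{as:smooth}, for fixed $\hat w$ and $i$, we have $\|x_t\|\le2$ and $\E\|x_t-x_i^*\|^2\le48\eta_t$.
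\end{lemma}
\begin{proof}
Write $\eta=\eta_t$ and $z=\mathbf 1\{j_t\ne i\}\nabla\psi_{j_t}(x_t)$. Since $\ip z{x_t}\ge\|z\|^2$ and $\eta\le2(1-\eta\lambda)$, we have $\|(1-\eta\lambda)x_t-\eta z\|\le(1-\eta\lambda)\|x_t\|$. Hence $\|x_{t+1}\|\le(1-\eta\lambda)\|x_t\|+\eta\lambda\|g_i\|$, and the first claim follows by induction.

Let $G_j(x)=\mathbf 1\{j\ne i\}\nabla\psi_j(x)+\lambda(x-g_i)$. This is the gradient of a $2$-smooth and $\lambda$-strongly convex function. We have $\E_jG_j(x_i^*)=0$. Therefore $\E_j\|G_j(x_i^*)\|^2$ is the variance of $\mathbf 1\{j\ne i\}\nabla\psi_j(x_i^*)$, which is at most $\lambda$ by Eq.~(\ref{eq:anchor}). Put $S=\E_j\ip{G_j(x_t)-G_j(x_i^*)}{x_t-x_i^*}\ge\lambda\|x_t-x_i^*\|^2$. Co-coercivity gives
\[
\E_j\|x_{t+1}-x_i^*\|^2\le\|x_t-x_i^*\|^2-2\eta S+4\eta^2S+2\eta^2\lambda\le(1-\eta\lambda)\|x_t-x_i^*\|^2+2\eta^2\lambda .
\]
Apply Lemma~\ref{lem:rec} with $A_0\le4$ and $B=2$.
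\end{proof}

We next construct the hard instances. Let $p=2\lfloor n/4\rfloor\in[n/4,n/2]$, and let $u_1,\dots,u_p$ be the vectors $\pm e_1,\dots,\pm e_{p/2}$. Let $\mathbb B$ be the closed unit ball. Given bits $s_{ij}$ for $i\le p<j\le n$, define
\begin{equation}\label{eq:caps}
\begin{aligned}
&K_j=\{x\in\mathbb B:\ \ip{u_i}x\le3/4\ \text{for every $i$ with }s_{ij}=1\},\\
&f_i(w)=\ip{u_i}w\quad(i\le p),\qquad f_j(w)=\tfrac12\operatorname{dist}(w,\beta K_j)^2\quad(j>p).
\end{aligned}
\end{equation}
Half the squared distance to a closed convex set is convex and $1$-smooth. Since $\sum_iu_i=0$ and $0\in K_j$, we have $w^*=0$. Thus Assumption~\ref{as:smooth} holds.

\begin{lemma}\label{lem:bit}
For each $w$ there is an index $i$, depending only on $w$, such that for every $j>p$ the restriction of $f_j$ to a neighborhood of $w$ is determined by $s_{ij}$.
\end{lemma}
\begin{proof}
The caps $\mathcal C_i=\{x\in\mathbb B:\ip{u_i}x\ge3/4\}$ are compact. They are disjoint, because $\|u_i+u_k\|\le\sqrt2<3/2$ for $i\ne k$. Let $\pi$ be the projection onto $\mathbb B$. By continuity, there are a neighborhood of $w/\beta$ and an index $i$ such that the image of the neighborhood under $\pi$ meets no cap other than $\mathcal C_i$.

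Take $x$ in this neighborhood. Let $K'=\mathbb B$ if $s_{ij}=0$, and $K'=\{y\in\mathbb B:\ip{u_i}y\le3/4\}$ otherwise. Let $x'$ be the projection of $x$ onto $K'$. Either $x'=\pi(x)$, or the linear constraint is active and $x'\in\mathcal C_i$. In both cases $x'$ lies in no other cap, so $x'\in K_j\subseteq K'$. Hence $\operatorname{dist}(x,K_j)=\operatorname{dist}(x,K')$.
\end{proof}

\begin{lemma}\label{lem:formula}
Let $n_i=\sum_js_{ij}$ and $\varphi(k)=1/(1+\beta k)$. For the losses in Eq.~(\ref{eq:caps}),
\[
\frac{\CV}\beta=\frac{3p}{4n}+\frac1{4n}\sum_{i\le p}\varphi(n_i).
\]
\end{lemma}
\begin{proof}
For $j>p$ we have $w_{-j}=0$ and $f_j(0)=0$. For $i\le p$ and $t\in(3/4,1]$, we have $\nabla f_j(\beta tu_i)=\beta s_{ij}(t-3/4)u_i$ for every $j>p$. Therefore
\[
n\nabla F_{-i}(\beta tu_i)=\big(\beta n_i(t-3/4)+t-1\big)u_i ,
\]
which vanishes at $t=3/4+\varphi(n_i)/4$. For this $t$, we get $w_{-i}=\beta tu_i$ and $f_i(w_{-i})=\beta t$.
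\end{proof}

We can now prove Theorem~\ref{thm:smooth}.
\begin{proof}
(a) Condition on $\hat w$. The function $\ell_i$ is $4$-Lipschitz on the ball of radius $2$. By Lemma~\ref{lem:sgd}, the hypothesis of Lemma~\ref{lem:ml} holds with $Z_\infty=\ell_i(x_i^*)$ and $V=768$, and $\E Z_\infty=\Gamma$. Hence $\hat\Gamma$ has root mean squared error at most $\delta/2$ and costs $\tilde O(\kappa/\delta^2)$. Lemma~\ref{lem:anchor} completes the proof.

(b) Let $\delta'=\max\{\delta,\sqrt\kappa/n\}$ and $\alpha=25000\delta'$, so that $\kappa/\delta'^2=\min\{n^2,\kappa/\delta^2\}$. If $\alpha>1$, this quantity is $O(n)$ and Lemma~\ref{lem:n} suffices. Otherwise, let $\theta_0=\lambda/8$ and $\theta_1=(1+\alpha)\theta_0\le\lambda/4$. Draw all $s_{ij}$ independently from $\mathrm{Bernoulli}(\theta)$, where $\theta\in\{\theta_0,\theta_1\}$.

Let $\mu(\theta)=\E\varphi(n_i)$ and $X\sim\mathrm{Binomial}(n-p-1,\theta)$. For $\theta\le\lambda/4$ we have $\E[\beta X]\le1/4$. Differentiating the binomial law and using Jensen's inequality,
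\[
-\mu'(\theta)=(n-p)\,\E[\varphi(X)-\varphi(X+1)]\ge\frac n2\,\E\frac\beta{(2+\beta X)^2}\ge\frac\kappa{12}.
\]
Thus $\mu(\theta_0)-\mu(\theta_1)\ge\alpha/96$. By Lemma~\ref{lem:formula}, the means of $\CV/\beta$ under $\theta_0$ and $\theta_1$ differ by at least $\alpha/1536\ge16\delta'$. Since $\varphi$ is $\beta$-Lipschitz, $\Var\varphi(n_i)\le\beta^2n\theta\le\beta/4$. The $n_i$ are independent, so $\Var(\CV/\beta)\le\beta/n\le\delta'^2$.

For an algorithm with accuracy $\epsilon$, the output $\widehat\CV/\beta$ is therefore within $2\delta'$ of the relevant mean in $L^2$. By Chebyshev's inequality, comparing it with the midpoint of the two means identifies $\theta$ with error probability at most $1/16$ under each hypothesis.

By Lemma~\ref{lem:bit}, each call can be answered by revealing at most one new bit, and new bits are independent $\mathrm{Bernoulli}(\theta)$ variables. Let $Q$ be the cost and $\mathrm{kl}$ the binary relative entropy. The chain rule for the stopped transcript and the data-processing inequality give
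\[
Q\,\mathrm{kl}(\theta_0,\theta_1)\ge\mathrm{kl}\big(\tfrac1{16},\tfrac{15}{16}\big)\ge2 .
\]
Since $\mathrm{kl}(\theta_0,\theta_1)\le\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le\alpha^2\lambda/6$, we obtain $Q\ge12\kappa/\alpha^2$. Together with Lemma~\ref{lem:n}, this proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:hess}}\label{sec:p2}
In Lemmas~\ref{lem:coupled}--\ref{lem:trace}, both assumptions hold and we condition on $\hat w$.

\begin{lemma}\label{lem:coupled}
Fix $i$, and let $Z_t=\ell_i(x_t)-\ip{g_i}{y_t}$ and $Z_\infty=\ell_i(x_i^*)-\ip{g_i}{y_i^*}$. Then $\E(Z_t-Z_\infty)^2\le15000\gamma^2\eta_t$.
\end{lemma}
\begin{proof}
Let $\tilde H_j=H_j+\lambda I$, so that $\E_j\tilde H_j=H$ and $\E_j\tilde H_j^2\preceq2H$. Define
\[
\omega_j(x)=\mathbf 1\{j\ne i\}\nabla\psi_j(x)-H_jx .
\]
Then $\omega_j(0)=0$. On the ball of radius $2$, the map $\omega_j$ is $L_j$-Lipschitz, with $L_i=1$ and $L_j=2\rho\beta$ for $j\ne i$. Using $1/n=\lambda\beta$, $\beta\le1$ and $\kappa\ge1$,
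\begin{equation}\label{eq:L}
(\E_jL_j)^2\le(2\rho\beta+1/n)^2\le5\lambda^2\gamma^2,\qquad\E_jL_j^2\le4\rho^2\beta^2+1/n\le4\lambda\gamma^2 .
\end{equation}

Let $z^*=x_i^*-y_i^*$. The two optimality conditions give $Hz^*=-\E_j\omega_j(x_i^*)$. By Eq.~(\ref{eq:L}), this vector has squared norm at most $20\lambda^2\gamma^2$. Hence $\|z^*\|^2\le20\gamma^2$ and $\ip{z^*}{Hz^*}\le20\lambda\gamma^2$. The vector $\xi_j=\tilde H_jz^*+\omega_j(x_i^*)$ has mean zero, and
\[
\E_j\|\xi_j\|^2\le4\ip{z^*}{Hz^*}+8\E_jL_j^2\le112\lambda\gamma^2 .
\]

Put $D_t=x_t-y_t-z^*$, $b_j=\omega_j(x_t)-\omega_j(x_i^*)$ and $\eta=\eta_t$. Subtracting Eq.~(\ref{eq:lin}) from Eq.~(\ref{eq:sgd}) gives $D_{t+1}=D_t-\eta(\tilde H_jD_t+\xi_j+b_j)$ with $j=j_t$. Therefore
\begin{align*}
\E_j\|D_{t+1}\|^2&\le\|D_t\|^2-(2\eta-6\eta^2)\ip{D_t}{HD_t}+2\eta\|D_t\|\|\E_jb_j\|+3\eta^2\E_j\big[\|\xi_j\|^2+\|b_j\|^2\big]\\
&\le(1-\eta\lambda)\|D_t\|^2+2\eta\kappa\|\E_jb_j\|^2+3\eta^2\E_j\big[\|\xi_j\|^2+\|b_j\|^2\big],
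\end{align*}
where the second step uses $\eta\le1/12$, $H\succeq\lambda I$ and $2uv\le\frac\lambda2u^2+2\kappa v^2$.

By Lemma~\ref{lem:sgd}, $\|b_j\|\le L_j\|x_t-x_i^*\|$ and $\E\|x_t-x_i^*\|^2\le48\eta\le4$. By Eq.~(\ref{eq:L}), the last two terms above have total expectation at most
\[
\big(480+3(112+16)\big)\eta^2\lambda\gamma^2=864\eta^2\lambda\gamma^2 .
\]
Since $\|D_0\|^2\le20\gamma^2$, Lemma~\ref{lem:rec} gives $\E\|D_t\|^2\le1728\gamma^2\eta_t$. Finally, $Z_t-Z_\infty=\ip{g_i}{D_t}+\beta(\psi_i(x_t)-\psi_i(x_i^*))$, so
\[
\E(Z_t-Z_\infty)^2\le8\E\|D_t\|^2+8\beta^2\E\|x_t-x_i^*\|^2\le(13824+384)\gamma^2\eta_t.\qedhere
\]
\end{proof}

The next lemma uses a trace-decrement argument of the kind used for random pivoting \cite{rpchol}.

\begin{lemma}\label{lem:deflate}
The matrix $\bar C=\frac1n\sum_i\bar g_i\bar g_i^\top$ satisfies $\E\|\bar C\|_F^2\le16/r$.
\end{lemma}
\begin{proof}
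Let $C_k$ be this matrix after projecting out only the first $k$ sampled gradients. Let $g$ be the residual of the next sample. Given the past, $\E gg^\top=C_k$. If $g\ne0$, then $\tr C_k-\tr C_{k+1}=g^\top C_kg/\|g\|^2$. In all cases this decrement is at least $g^\top C_kg/4$, whose conditional mean is $\|C_k\|_F^2/4$. Summing gives $\sum_{k<r}\E\|C_k\|_F^2\le4\tr C_0\le16$. Each $C_{k+1}$ is a compression of $C_k$, so $\|C_k\|_F$ is nonincreasing in $k$, and $\bar C=C_r$.
\end{proof}

\begin{lemma}\label{lem:trace}
If $r\le n$, Algorithm~\ref{alg:trace} satisfies $\E(\hat\tau-\tau)^2\le\delta^2/16$ and costs $\tilde O(n+\sqrt{n\kappa}/\delta)$.
\end{lemma}
\begin{proof}
Suppose first that the accurate products are exact. As $M$ is symmetric, $g_i^\top Mg_i-\bar g_i^\top M\bar g_i=\ip{g_i+\bar g_i}{MPg_i}$. Hence
\[
\tau_0=\tau-\tr(M\bar C)+v_1^\top Mv_1 .
\]
The columns of $W$ are orthogonal, so $\frac1N\sum_av_av_a^\top=\bar C$ for every choice of signs. Given $P$ and the signs, the $\Delta_p$ are thus independent with mean $\tr(M\bar C)-v_1^\top Mv_1$. Therefore $\hat\tau$ is conditionally unbiased, and $\E(\hat\tau-\tau)^2\le\E\Delta_1^2/m$.

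To bound $\E\Delta_1^2$, condition instead on $P$, $a$ and $\tilde M$. Let $B=n^{-1/2}[\bar g_1,\dots,\bar g_n]$. Each of $v_a$ and $v_1$ has the law of $B\sigma$ for a uniform sign vector $\sigma$. Thus both quadratic forms in $\Delta_1$ have mean $\tr(\tilde M\bar C)$, and each has variance at most
\[
2\|B^\top\tilde MB\|_F^2=2\tr(\tilde M^\top\bar C\tilde M\bar C)\le2\|\bar C\|_F^2 .
\]
Lemma~\ref{lem:deflate} gives $\E\Delta_1^2\le8\E\|\bar C\|_F^2\le128/r$. The root mean squared error is thus at most $\sqrt{128/(rm)}\le\delta/8$.

Since $\|v_1\|^2\le4n$, the errors of the accurate products change $\hat\tau$ by at most $(8r+4n)\delta/(100n)\le\delta/8$. By Lemma~\ref{lem:svrg} applied to Eq.~(\ref{eq:quad}), they cost $\tilde O(n(r+1))$. The cheap products cost $2\kappa m$ in expectation. The claim follows from $n\sqrt\beta=\kappa/\sqrt\beta=\sqrt{n\kappa}$.
\end{proof}

We next construct the quadratic hard instances. Fix integers $1\le d_0\le n/4$ and $1\le k\le n/2$. We work in $\R^{d_0}$; if $d>d_0$, the losses ignore the other coordinates. Let $p\in[n/4,n/2]$ be the largest multiple of $2d_0$ that is at most $n/2$. Let $U_1,\dots,U_k$ be independent Haar orthogonal matrices, and put $B_j=(2I+U_j+U_j^\top)/4$, so that $0\preceq B_j\preceq I$. The losses are:
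\begin{itemize}
\item $p$ linear losses $\ip{u_i}w$, in which each of the vectors $\pm e_1,\dots,\pm e_{d_0}$ occurs equally often;
\item for each $j\le k$, a group of $\lfloor n/(2k)\rfloor$ copies of $\frac\lambda2w^\top B_jw$;
\item zero losses for the remaining samples.
\end{itemize}
Then $w^*=0$, and both assumptions hold with $\rho=0$. Put $a=\lfloor n/(2k)\rfloor/n\in[\frac1{4k},\frac1{2k}]$ and $A=I+a\sum_jB_j$. Removing any loss other than the first $p$ leaves the minimizer at $0$, where that loss vanishes. Hence
\begin{equation}\label{eq:quadcv}
w_{-i}=\beta A^{-1}u_i\quad(i\le p),\qquad\CV=\frac{\beta p}{nd_0}\tr A^{-1}.
\end{equation}
We strengthen the oracle so that a call $(w,v)$ to group $j$ reveals $U_jw,U_j^\top w,U_jv$ and $U_j^\top v$. Let $\mathcal T$ be the final transcript, including the randomness of the algorithm. For a random matrix, $\Var$ denotes the sum of the variances of its entries.

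\begin{lemma}\label{lem:post}
If the cost is at most $kd_0/32$, then $\E\Var(A^{-1}\mid\mathcal T)\ge d_0/(6272k)$. If in addition $k=\lfloor n/2\rfloor$, then $\E\Var(\tr A^{-1}\mid\mathcal T)\ge1/(384n)$.
\end{lemma}
\begin{proof}
\emph{The posterior.} Conditioning a uniformly random isometry on the image or the preimage of a vector leaves a uniformly random isometry between the orthogonal complements. Each query, and the decision to stop, is determined by the past. By induction, given $\mathcal T$ the $U_j$ are independent, each $U_j$ is known on a subspace $S_j$, and it is a uniformly random isometry from $S_j^\perp$ to $(U_jS_j)^\perp$. Each call to group $j$ increases $\dim S_j$ by at most $4$.

Call group $j$ \emph{good} if it receives at most $d_0/16$ calls. The expected number of good groups is at least $k/2$. From now on we condition on $\mathcal T$ and fix a good $j$. Then $s=\dim S_j\le d_0/4$, and
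\[
\tilde U\triangleq U_j-\E U_j=Q_2OQ_1^\top .
\]
Here $Q_1$ and $Q_2$ are orthonormal bases of $S_j^\perp$ and $(U_jS_j)^\perp$, and $O$ is Haar orthogonal of order $d_0-s$. The entries of $O$ have mean zero and variance $1/(d_0-s)$, and they are uncorrelated.

\emph{The expansion.} Put $E_j=(U_j+U_j^\top)/4$ and $R=(A-aE_j)^{-1}$. The matrix $R$ is independent of $U_j$, and $\frac23I\preceq R\preceq I$. The resolvent identity gives
\begin{equation}\label{eq:res}
A^{-1}=R-aRE_jR+\Xi,\qquad0\preceq\Xi=a^2RE_jA^{-1}E_jR\preceq\frac{a^2}4I .
\end{equation}
For any square-integrable function $\Phi$ of the independent matrices, the terms $\E[\Phi\mid U_j]-\E\Phi$ are orthogonal projections of $\Phi-\E\Phi$ onto mutually orthogonal subspaces. Hence
\begin{equation}\label{eq:hoeff}
\Var\Phi\ge\sum_j\Var\E[\Phi\mid U_j].
\end{equation}

\emph{The inverse.} Let $\tilde E=(\tilde U+\tilde U^\top)/4$. Since $\E\tr(\tilde U^2)=\|Q_1^\top Q_2\|_F^2/(d_0-s)\ge0$, we have $\E\|\tilde E\|_F^2\ge(d_0-s)/8\ge3d_0/32$. Also $\ip{\tilde E}{R\tilde ER}=\|R^{1/2}\tilde ER^{1/2}\|_F^2\ge\frac49\|\tilde E\|_F^2$. Averaging over $R$ and using Cauchy--Schwarz gives $\|\E_R[R\tilde ER]\|_F\ge\frac49\|\tilde E\|_F$. Finally, $\|\Xi-\frac{a^2}8I\|_F\le a^2\sqrt{d_0}/8$ and $a\le1/2$. By Eq.~(\ref{eq:res}) and the triangle inequality in $L^2$,
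\[
\sqrt{\Var\E[A^{-1}\mid U_j]}\ge a\sqrt{d_0}\Big(\frac49\sqrt{\frac3{32}}-\frac1{16}\Big)\ge\frac{a\sqrt{d_0}}{14}.
\]
Summing over the good groups in Eq.~(\ref{eq:hoeff}) and averaging over $\mathcal T$ gives the lower bound $\frac k2\cdot\frac{a^2d_0}{196}\ge\frac{d_0}{6272k}$.

\emph{The trace.} If $k=\lfloor n/2\rfloor$, then $a=1/n$. Let $D=\E R^2\succeq\frac49I$. By Eq.~(\ref{eq:res}),
\[
\E[\tr A^{-1}\mid U_j]=\E\tr R-\frac a2\tr(DU_j)+\E[\tr\Xi\mid U_j].
\]
The subspace $S_j^\perp\cap(U_jS_j)^\perp$ has dimension at least $d_0/2$. Compressing $D$ to it gives
\[
\Var\tr(DU_j)=\frac{\|Q_1^\top DQ_2\|_F^2}{d_0-s}\ge\frac12\Big(\frac49\Big)^2 .
\]
The term $\E[\tr\Xi\mid U_j]$ lies in $[0,a^2d_0/4]$, so its standard deviation is at most $a^2d_0/8\le a/32$. The standard deviation of $\E[\tr A^{-1}\mid U_j]$ is therefore at least $(\frac{\sqrt2}9-\frac1{32})a\ge a/8$. Eq.~(\ref{eq:hoeff}) and $k\ge n/3$ give the lower bound $\frac k2\cdot\frac1{64n^2}\ge\frac1{384n}$.
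\end{proof}

We can now prove Theorem~\ref{thm:hess}.
\begin{proof}
(a) If $\gamma>1$, the bound follows from Theorem~\ref{thm:smooth}(a). If $r>n$, then $\sqrt{n\kappa}/\delta>n^2$ and retraining suffices. Otherwise, we use MLCV-T. By Lemmas~\ref{lem:ml} and \ref{lem:coupled}, the multilevel term estimates $\Gamma-\tau$ with root mean squared error at most $\delta/4$, at cost $\tilde O(\kappa+\kappa\gamma^2/\delta^2)$. Lemma~\ref{lem:trace} gives the same error for $\tau$. By Lemma~\ref{lem:anchor}, the total error is at most $\epsilon/4+\beta\delta/2\le\epsilon$.

(b) Take $k=\lfloor n/2\rfloor$ and $d_0=\lfloor\min\{n/4,\ d,\ 1/(100\delta\sqrt n)\}\rfloor$. If $d_0=0$, then $\sqrt n/\delta<100n$ and Lemma~\ref{lem:n} suffices. Otherwise, suppose that the cost is at most $kd_0/32$. The mean squared error under the prior is at least the expected posterior variance. By Eq.~(\ref{eq:quadcv}) and Lemma~\ref{lem:post}, its square root is at least
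\[
\frac\beta{4d_0\sqrt{384n}}>\frac\beta{80d_0\sqrt n}>\beta\delta=\epsilon .
\]
Hence accuracy $\epsilon$ requires cost above $kd_0/32=\Omega(\min\{n^2,nd,\sqrt n/\delta\})$. Lemma~\ref{lem:n} supplies the term $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hess}]
Here $\delta\asymp n\epsilon$ and $\gamma^2=O(1/n)$. With $X=\sqrt n/\delta$, we have $\kappa\gamma^2/\delta^2=O(X^2/n^2)$, which is $O(X)$ whenever $X\le n^2$. Theorem~\ref{thm:hess} thus gives the first claim. For $\epsilon=n^{-2}$, we have $X\asymp n^{3/2}$ and the multilevel term costs $\tilde O(n)$. The trace $\tau$ can be obtained either from Algorithm~\ref{alg:trace} or exactly, by forming $H$ with $nd$ calls. Theorem~\ref{thm:hess}(b) matches the cheaper choice.
\end{proof}

\section{Proof of Theorem~\ref{thm:models}}\label{sec:p3}
\begin{proof}
For the upper bound, set $\epsilon=\beta\delta$. For every $i$, run Eq.~(\ref{eq:sgd}) for $T=\lceil400\kappa/\delta^2\rceil$ steps and return $\hat w_i=\hat w+\beta x_T$. Lemma~\ref{lem:sgd} gives $\E\|x_T-x_i^*\|^2\le96\kappa/T\le\delta^2/4$. By Eq.~(\ref{eq:anchor}), the root mean squared error of $\hat w_i$ is at most $\beta\delta/2+\epsilon/20\le\beta\delta$. Retraining as in Lemma~\ref{lem:anchor} gives the alternative cost $\tilde O(n^2)$.

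For the lower bound, use the quadratic instances with $d_0=\lfloor n/4\rfloor$ and $k=\lfloor\min\{n/2,1/(30000\delta^2)\}\rfloor\ge1$. If the cost is at most $kd_0/32$, then Eq.~(\ref{eq:quadcv}) and Lemma~\ref{lem:post} give
\[
\frac1n\sum_{i\le p}\E\|\hat w_i-w_{-i}\|^2\ge\frac{\beta^2p}{nd_0}\,\E\Var(A^{-1}\mid\mathcal T)\ge\frac{\beta^2}{25088k}>\beta^2\delta^2 .
\]
The cost must therefore exceed $kd_0/32=\Omega(n\min\{n,1/\delta^2\})$.
\end{proof}

\section{Discussion on the Differences from Existing Trace Estimators}
\begin{itemize}
\item \textbf{Algorithm Design.} Algorithm~\ref{alg:trace} takes the idea of deflation from Hutch++ \cite{hutchpp} and the randomized Hadamard transform from \cite{ailon}. Dynamic trace estimation \cite{dynamic} reduces variance by applying one probe to two nearby matrices. We apply one random matrix to two probes. The probes need not be close, because deflation makes their quadratic forms concentrate around a common value.
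\item \textbf{Oracle Model.} The near-optimality of Hutch++ \cite{hutchpp,jiang} concerns exact products with the whole matrix. For $M$, each such product costs $\tilde O(n)$ calls, which gives $\tilde O(n/\delta)$ in total. Access to the individual summands allows $\tilde O(n+\sqrt{n\kappa}/\delta)$, and Lemma~\ref{lem:post} shows that the factor $\sqrt n$ cannot be improved.
\end{itemize}

\end{document}
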